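# Spurious Leading Indicators in Misspecified Markov Regime-Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate that is independent of the outcome series at all leads and lags can keep a nonzero coefficient in the transition probabilities of a misspecified regime-switching model, however large the sample. We establish this for the two-regime Gaussian model with logistic transitions. If the covariate enters only the transition probabilities, the log-likelihood it adds per observation is asymptotically at most the mutual information between its present and its past. An i.i.d. covariate therefore adds nothing, and among stationary Gaussian covariates with bounded spectral density this is the only safe case. For each of the others, we construct an independent outcome series whose pseudo-true slopes are as close as desired to any prescribed admissible magnitude. The series switches rarely and is arbitrarily close, in Kullback–Leibler rate, to the constant-transition submodel. The likelihood ratio test then selects the irrelevant covariate with probability tending to one.

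## 1 Introduction

Since Diebold, Lee and Weinbach (1994) and Filardo (1994), regime-switching models with covariate-dependent transition probabilities have been used to decide whether a variable anticipates changes of regime. The variable is called a leading indicator if its coefficient in the transition function is significant. Pouzo, Psaradakis and Sola (2022), hereafter PPS, supply an asymptotic theory for this practice that allows the model to be wrong. They show that the maximum likelihood (ML) estimator approaches a pseudo-true set, and they develop robust inference when that set is a single point. They leave its general interpretation open.

In this paper, we ask whether their theory can be strengthened to deliver the least that the application requires. If the covariate is independent of the whole outcome series, must its pseudo-true coefficient be zero? In a stationary linear regression the answer is yes. Spurious significance there comes from incorrect standard errors (Granger, Hyung and Jeon, 2001), and the more serious failure of Granger and Newbold (1974) involves nonstationarity.

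For hidden Markov regimes the answer is no. We prove three results for the two-regime Gaussian model with logistic transitions.

1. If the covariate enters only the transitions, its spurious contribution to the limiting log-likelihood is bounded by its serial dependence, measured as mutual information (Theorem 1).
2. In the model with switching means, a common variance and no lags, a Gaussian MA(2) outcome produces a positive contribution for every mixing Gaussian covariate with negative first autocorrelation (Theorem 2). For AR(1) covariates with a small negative coefficient, this matches the order of the upper bound.
3. For every autocorrelated covariate satisfying mixing, density and sub-Gaussian conditions, some independent outcome series makes both pseudo-true slopes nonzero (Theorem 3). For Gaussian covariates their magnitude can be prescribed to any accuracy. The series departs from a persistent constant-transition model on an arbitrarily small fraction of dates. The fitted model may include lags and switching variances.

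The third result is not caused by endogeneity, and it also holds for the joint likelihood that PPS use to deal with endogeneity. It does not contradict their theorems. It shows that inference about the pseudo-true parameter cannot in general be turned into inference about the relevance of the covariate.

In related work, Ailliot and Pène (2015) and Li and Liu (2023) treat covariate-dependent transitions under correct specification. Mevel and Finesso (2004) and Douc and Moulines (2012) treat misspecified models with constant transitions. Pouzo, Psaradakis and Sola (2025) give conditions under which a misspecified mixture still recovers the outcome parameters, and Amengual, Fiorentini and Sentana (2025) develop a specification test. For randomized trials, Rosenblum and van der Laan (2009) show that many regression tests of no effect survive misspecification. We know of no earlier result determining when an independent, stationary covariate has a nonzero pseudo-true transition slope.

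The tools are borrowed. Theorem 1 uses the Donsker–Varadhan inequality, and it resembles the bounds on work extracted from correlated inputs in Boyd, Mandal and Crutchfield (2017). Theorem 2 uses the Gaussian interpolation of Slepian (1962). One step of Theorem 3 uses fractional moments, as in the study of disordered pinning by Derrida, Giacomin, Lacoin and Toninelli (2009). The new ingredient is the construction of the outcome series.

Section 2 sets out the model. Section 3 bounds the spurious gain from both sides. Section 4 gives the general construction and its consequences. Proofs are in the Appendix.

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\|\cdot\|_q$ for the $L^q$ norm, $\varphi$ for the standard normal density, and $\Lambda_0=-\frac12\log(2\pi e)$. The constants $c,C>0$ may change from line to line. Statements in PPS are cited by their arXiv numbering.

## 2 Model and Estimation

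### 2.1 Statistical Model

The data are an outcome $(Y_t)_{t\in\mathbb Z}$ and a covariate $(Z_t)_{t\in\mathbb Z}$, both real-valued. Put $r_k=E[Z_0Z_k]$.

**Assumption 1.** (i) $Z$ is stationary and mixing in the ergodic-theoretic sense, with mean zero and variance one. (ii) $Y$ is stationary, ergodic, square integrable, and independent of $Z$.

The pair $(Y,Z)$ is then ergodic. The researcher postulates hidden regimes $S_t\in\{0,1\}$ with transition probabilities
$$Q_\theta(z,s,s)=\Pr(S_t=s\mid S_{t-1}=s,\ Z_{t-1}=z)=\frac1{1+e^{-\alpha_s-\beta_sz}}.$$
In regime $s$, the conditional density of $Y_t$ is
$$f_{\gamma,s}(t)=\frac1{\sigma_s}\varphi\Big(\frac{Y_t-W_t^\top\zeta_s}{\sigma_s}\Big),\qquad W_t=(1,Y_{t-1},\dots,Y_{t-h},Z_t,\dots,Z_{t-h})^\top, \tag{1}$$
where $h\ge0$ is fixed. The outcome parameter $\gamma=(\zeta_0,\sigma_0,\zeta_1,\sigma_1)$ ranges over a compact set $\Gamma$ on which $\sigma_0,\sigma_1>0$. The full parameter is $\theta=(\gamma,\alpha,\beta)$. We say that $\Gamma$ *excludes $Z$* if the coefficients on $Z_t,\dots,Z_{t-h}$ vanish throughout $\Gamma$.

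**Example 1 (Partial and Joint Likelihoods).** Section 5 of PPS studies
$$Y_t=\mu_{S_t}+\phi Y_{t-1}+\sigma_{S_t}U_{1,t},\qquad Z_t=\mu_2+\psi Z_{t-1}+\sigma_2U_{2,t},$$
with standard Gaussian errors of correlation $\rho\in(-1,1)$. Their partial likelihood uses the first equation only, and corresponds to a $\Gamma$ that excludes $Z$. Their joint likelihood is the AR(1) likelihood of $Z$ times a likelihood built from densities of the form (1). These have mean
$$\mu_s+\phi Y_{t-1}+\rho\sigma_s(Z_t-\mu_2-\psi Z_{t-1})/\sigma_2$$
and variance $\sigma_s^2(1-\rho^2)$. △

### 2.2 Parameter Estimation

The likelihood is
$$L_T(\theta)=\frac12\sum_{s_0,\dots,s_T}\ \prod_{t=1}^TQ_\theta(Z_{t-1},s_{t-1},s_t)\,f_{\gamma,s_t}(t).$$

**Lemma 1.** *Under Assumption 1, $\Lambda(\theta)=\lim_TT^{-1}E\log L_T(\theta)$ exists and is continuous. Almost surely, $T^{-1}\log L_T\to\Lambda$ uniformly on compact sets. The limit is the same for any law of $S_0$.*

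*Proof.* See Appendix A.1.

Fix $B\ge1$ and let $\Theta_\infty=\Gamma\times\mathbb R^2\times[-B,B]^2$. The ML estimator $\hat\theta_T$ maximizes $L_T$ over $\Theta_A=\Gamma\times[-A,A]^2\times[-B,B]^2$. By Lemma 1, it approaches the pseudo-true set $\arg\max_{\Theta_A}\Lambda$. Let $\mathrm{LR}_T$ be twice the log-likelihood ratio for the hypothesis $\beta=0$ in $\Theta_A$. Define the *spurious gain*
$$G=\sup_{\theta\in\Theta_\infty}\Lambda(\theta)-\sup_{\theta\in\Theta_\infty:\ \beta=0}\Lambda(\theta).$$

If $G>0$ and $A$ is large, no pseudo-true point has $\beta=0$, and $\mathrm{LR}_T/T$ has a positive almost sure limit. The likelihood ratio test with any critical value of order $o(T)$ then eventually selects $Z$, as do AIC and BIC.

## 3 Bounds on the Spurious Gain

Let $P_T$ be the law of $(Z_1,\dots,Z_T)$ and put
$$I(Z)=\lim_T T^{-1}\mathrm{KL}(P_T\,\|\,P_1^{\otimes T})\in[0,\infty].$$
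By the chain rule, this is the mutual information between $Z_0$ and its past. For a Gaussian AR(1) with coefficient $\psi$, it equals $-\frac12\log(1-\psi^2)$.

Given $\theta=(\gamma,\alpha,\beta)$, let $\bar\theta=(\gamma,\bar\alpha,0)$ be the point whose constant transition matrix is $E\,Q_\theta(Z_0,\cdot,\cdot)$.

**Theorem 1.** *Suppose Assumption 1 holds and $\Gamma$ excludes $Z$. Then $\Lambda(\theta)\le\Lambda(\bar\theta)+I(Z)$ for every $\theta$, and so $G\le I(Z)$. In particular, if $Z$ is i.i.d., the pseudo-true set is a single point $\theta_*$, and $\bar\theta_*\in\Theta_A$, then $\beta_*=0$.*

*Proof.* See Appendix A.1.

If the two rows of $Q_\theta(z,\cdot,\cdot)$ coincide for every $z$, the likelihood factorizes over dates. Jensen's inequality then gives $\Lambda(\theta)\le\Lambda(\bar\theta)$ whatever the dependence in $Z$. With Markov regimes, the term $I(Z)$ cannot be dropped.

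**Theorem 2.** *Let the fitted outcome equation be $Y_t=\mu_{S_t}+\sigma U_t$, with $\Gamma$ containing $(\mu_0,\mu_1,\sigma)=(\delta,-\delta,1)$ for all $\delta\in[0,1]$. Let $Z$ be Gaussian, satisfy Assumption 1(i), and have $r_1<0$. Let the true outcome be*
$$Y_t=(U_t-\kappa U_{t-2})/\sqrt{1+\kappa^2},\qquad 0<\kappa\le1,$$
*where $(U_t)$ is i.i.d. $\mathcal N(0,1)$ and independent of $Z$. Then $G\ge c\kappa^2r_1^2$ for an absolute constant $c>0$.*

*Proof.* See Appendix A.1.

For an AR(1) covariate with $-\frac12\le\psi<0$, the largest spurious gain in this model therefore lies between $c\psi^2$ and $\psi^2$.

**Remark 1 (Two Lags).** If $Z$ is a Gaussian AR(1) with any $\psi\in(-1,1)$, then $Z_t-Z_{t-1}$ has first autocorrelation $-(1-\psi)/2$. Theorem 2 applies to its standardized version. So when two lags of $Z$ enter the transition function, with a large enough coefficient range, the gain is positive for every $\psi$, including zero. △

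## 4 Spurious Leading Indicators

We now allow autocorrelation of either sign at any lag, and the general outcome equation (1). Fix $m>0$, and put $m_0=m$ and $m_1=-m$. Let $\gamma^\circ$ have intercepts $m_0,m_1$, unit variances, and all other coefficients zero.

**Assumption 2.** The finite-dimensional laws of $Z$ have Lebesgue densities. For some $C_Z<\infty$ and all finitely supported $(a_t)$,
$$E\exp\Big(\sum_ta_tZ_t\Big)\le\exp\Big(C_Z\sum_ta_t^2\Big).$$

**Assumption 3.** $\Gamma$ contains $\gamma^\circ$, but not the point obtained from $\gamma^\circ$ by exchanging the regime labels.

**Remark 2 (Discussion of Assumptions 2 and 3).** Assumptions 1(i) and 2 hold for every standardized stationary Gaussian process with bounded spectral density, and hence for stationary Gaussian ARMA processes. The second part of Assumption 3 fixes the labels, and ordering the intercepts is enough for it. △

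Let $S^*$ be a stationary chain on $\{0,1\}$ that switches with constant probability $\epsilon$. Let $Y_t^\circ=m_{S_t^*}+U_t$, with independent standard normal errors. Thus $Y^\circ$ follows the fitted model exactly, with $\beta=0$.

**Theorem 3.** *Suppose Assumptions 1(i), 2 and 3 hold, and $r_k\ne0$ for some $k\ge1$. There is a nonempty compact set $\mathcal B\subset[-B,B]^2$, on which $\beta_0\beta_1\ne0$, with the following property. For every $\eta>0$ there are $\epsilon\in(0,\eta)$, a process $Y$ satisfying Assumption 1(ii), and a point $\theta^\dagger=(\gamma^\circ,\alpha^\dagger,\beta^\dagger)\in\Theta_\infty$ such that:*

*(a) $Y$ is a finite-state hidden Markov process with constant transitions and Gaussian outputs. It can be coupled with $Y^\circ$ so that $\Pr(Y_t\ne Y_t^\circ)<\eta$ and $E(Y_t-Y_t^\circ)^2<\eta$. Its Kullback–Leibler rate relative to $Y^\circ$ is less than $\eta$.*

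*(b) Every $\theta\in\Theta_\infty$ with $\Lambda(\theta)\ge\Lambda(\theta^\dagger)-\epsilon^2$ satisfies*
$$\|\gamma-\gamma^\circ\|<\eta,\qquad\max_s\Big|\frac{E\,Q_\theta(Z_0,s,1-s)}{\epsilon}-1\Big|<\eta,\qquad\operatorname{dist}(\beta,\mathcal B)<\eta. \tag{2}$$

*If $Z$ is Gaussian, then for any $b\in(0,B)$ one can take $\mathcal B=\{\pm(b,\ b\operatorname{sgn}r_k)\}$.*

*Proof.* See Appendix A.2.

The outcome equation and the average switching rates are thus recovered almost exactly, and only the slopes are substantially wrong. The theorem is a worst-case statement, and $\epsilon$ decreases with $\eta$. It makes no claim about small perturbations of one fixed transition matrix.

The outcome series is obtained by changing $Y^\circ$ for a fixed number of periods after each switch. Choose $x\in\mathbb R$, $\omega\in(0,1)$ and an integer $K\ge2$. Put
$$M=\log(1/\epsilon),\qquad \ell=K+k+2.$$
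A *spell* is a maximal run of $S^*$, and its first date has *age* zero. Mark each spell independently with probability $\omega$. Dates of age at least $\ell$ are *ordinary*, and at these we set $Y_t=Y_t^\circ$. At age $j<\ell$, we set
$$Y_t=\frac{m_{S_t^*}}{2m^2}\,u_j+\epsilon U_t, \tag{3}$$
with $u_j$ as follows.

| Age $j$ | $0$ | $1,\dots,K-1$ | $K$ | $K+1,\dots,K+k$ | $K+k+1$ |
|---|---|---|---|---|---|
| Unmarked spell | $-10M$ | $0$ | $10M$ | $10M$ | $10M$ |
| Marked spell | $-10M$ | $0$ | $10M$ | $-(2M+x)/k$ | $10M$ |

All these variables are independent of $Z$. Apart from the noise in (3), $u_j$ is the log-likelihood ratio under $\gamma^\circ$ in favor of the new regime. Dates with an entry $\pm10M$ are called *anchors*.

Two features drive the result. First, each switch could have occurred at any of $K$ dates. Its likelihood averages the effect of $Z$ over those dates, so nonzero slopes cost almost nothing. Second, a marked spell contains an ambiguous relapse, which would require two switches exactly $k$ dates apart. An autocorrelated covariate can make such pairs more likely while leaving the average switching rate unchanged. A constant transition matrix cannot do this.

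**Corollary 1.** *Let $Z$ be a standardized stationary Gaussian process with bounded spectral density. Suppose $\Gamma$ excludes $Z$ and satisfies Assumption 3. Then $G=0$ for every $Y$ satisfying Assumption 1(ii) if and only if $Z$ is i.i.d.*

The conclusion of Theorem 3 survives perturbation of the values in (3), and it survives joint estimation.

**Corollary 2.** *In Theorem 3, take $\eta<\operatorname{dist}(0,\mathcal B)$, and choose $A$ with $\theta^\dagger\in\Theta_A$. There is $\delta>0$ such that (a) and (b) hold for every outcome $Y'$ that satisfies Assumption 1(ii) and has a stationary coupling with $Y$ for which $\|Y_0'-Y_0\|_2<\delta$.*

*(a) Almost surely, $\hat\theta_T$ eventually satisfies (2), and $\lim_T\mathrm{LR}_T/T\ge\epsilon^2$.*

*(b) The same holds for the joint likelihood of Example 1 if $\Gamma$ is the image of a compact set of joint parameters on which $\mu_0\ge\mu_1$, and that set contains*
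$$(\mu_0,\mu_1,\phi,\sigma_0,\sigma_1,\rho,\mu_2,\psi,\sigma_2)=\big(m,-m,0,1,1,0,0,r_1,(1-r_1^2)^{1/2}\big).$$

*(c) If $Z$ is a Gaussian AR(1), some such $Y'$ makes $(Y',Z)$ a data-generating process in the class of PPS that satisfies their Assumptions 1 and 2.*

*Proofs.* See Appendix A.3.

**Remark 3 (Inference).** A Wald test of $\beta=0$ also rejects with probability tending to one whenever its estimated covariance matrix tends to zero in probability. We do not study the Hessian at the spurious maximizers. If $Z$ is Gaussian and $\Gamma$ excludes $Z$, then $\Lambda$ is even in $\beta$. The pseudo-true set then has at least two points that are not relabelings of each other. So the singleton condition in Assumption 6(i) of PPS can fail arbitrarily close to the constant-transition submodel. Imposing $\beta_0\ge0$ removes this symmetry and leaves the slopes nonzero. △

## A Appendix: Proofs

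### A.1 The Limit Criterion and the Bounds

**Proof of Lemma 1.** Let $L_{i,j}$ be the likelihood of dates $i+1,\dots,j$ with $S_i$ uniform. Let $\underline q(z)$ be the least entry of $Q_\theta(z,\cdot,\cdot)$. Whatever the law of $S_j$, both probabilities for $S_{j+1}$ lie in $[\underline q(Z_j),1]$. This shows that the initial law is immaterial. It also gives, uniformly on a compact parameter set,
$$|\log L_{i,l}-\log L_{i,j}-\log L_{j,l}|\le-\log\underline q(Z_j)\le C(1+|Z_j|).$$
In addition, $|\log L_{i,j}|\le C\sum_{i<t\le j}(1+Y_t^2+\|W_t\|^2)$.

Cut the sample into blocks of length $n$ and average over the $n$ offsets. This yields
$$\sup_\theta\Big|\frac{\log L_T}{T}-\frac1{nT}\sum_{i=0}^{T-n}\log L_{i,i+n}\Big|\le\frac Cn+o(1),$$
almost surely and in $L^1$. By the uniform ergodic theorem, the second average converges uniformly to the continuous function $n^{-1}E\log L_n$. These functions are therefore uniformly Cauchy in $n$, and the lemma follows. ∎

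**Proof of Theorem 1.** Condition on $Y$. The covariates $(Z_0,\dots,Z_{T-1})$ still have law $P_T$, and $\log L_T(\theta)$ is a bounded function of them. The likelihood is linear in each matrix $Q_\theta(Z_t,\cdot,\cdot)$, so its integral against $P_1^{\otimes T}$ is $L_T(\bar\theta)$. The inequality $\int g\,dP\le\log\int e^g\,dP'+\mathrm{KL}(P\|P')$ gives
$$E[\log L_T(\theta)\mid Y]\le\log L_T(\bar\theta)+\mathrm{KL}(P_T\|P_1^{\otimes T}).$$
Take expectations, divide by $T$, and let $T\to\infty$. Under the conditions of the last assertion, $\bar\theta_*$ is also a maximizer, so it equals $\theta_*$. ∎

**Proof of Theorem 2.** The only nonzero autocorrelation of $Y$ at a positive lag is $-\kappa'$, at lag two, where $\kappa'=\kappa/(1+\kappa^2)\ge\kappa/2$.

*Step 1: constant transitions.* Let $\beta=0$, and write $\Phi(y)=\log L_T$ as a function of $y\in\mathbb R^T$. It has bounded second derivatives, and
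$$\partial_t\partial_{t+2}\Phi(y)=\sigma^{-4}(\mu_0-\mu_1)^2\operatorname{Cov}_\theta(S_t,S_{t+2}\mid y).$$
Given $y$, the regimes form a Markov chain. Its transition matrices $\tilde Q_t$ are obtained from $Q_\theta$ by multiplying rows and columns by positive numbers, so their determinants all have the sign of $\det Q_\theta$. For a two-state chain, $E[S_{t+1}\mid S_t,y]$ is affine in $S_t$ with slope $\det\tilde Q_{t+1}$. Hence
$$\operatorname{Cov}_\theta(S_t,S_{t+2}\mid y)=\operatorname{Var}_\theta(S_t\mid y)\det\tilde Q_{t+1}\det\tilde Q_{t+2}\ge0.$$

Let $Y^{(v)}$ be centered Gaussian, with covariance interpolating linearly from the identity at $v=0$ to that of $(Y_1,\dots,Y_T)$ at $v=1$. Gaussian integration by parts gives
$$\frac d{dv}E\Phi(Y^{(v)})=-\kappa'\sum_{t=1}^{T-2}E\,\partial_t\partial_{t+2}\Phi(Y^{(v)})\le0.$$
Since $e^\Phi$ is a probability density, $E\Phi(Y^{(0)})\le T\Lambda_0$. Thus $\Lambda(\theta)\le\Lambda_0$ whenever $\beta=0$.

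*Step 2: a better point.* Take $(\mu_0,\mu_1,\sigma)=(\delta,-\delta,1)$, $\alpha=0$ and $\beta=(1,1)$. Put $\lambda_t=\tanh(Z_t/2)$, and let $\tanh a_t$ be the predicted mean of $1-2S_t$. Then $a_1=0$ and
$$a_{t+1}=\operatorname{artanh}\{\lambda_t\tanh(a_t+\delta Y_t)\}.$$
The predictive density at date $t$ is
$$\varphi(Y_t)\,e^{-\delta^2/2}\cosh(a_t+\delta Y_t)/\cosh a_t. \tag{4}$$

For $\lambda\in[0,1)$ and $v\ge0$, we have $\lambda(v-v^3/3)\le\operatorname{artanh}(\lambda\tanh v)\le\lambda v$. By oddness, $|a_{t+1}|\le|\lambda_t|(|a_t|+\delta|Y_t|)$ and
$$a_{t+1}=\lambda_t(a_t+\delta Y_t)+e_t,\qquad|e_t|\le|a_t+\delta Y_t|^3/3.$$

Let $\Pi_{t,j}=\lambda_{t-1}\cdots\lambda_{t-j}$, with $\Pi_{t,0}=1$. Hölder's inequality and $|\lambda_t|\le1-e^{-|Z_t|}$ give, for $j\ge1$,
$$E|\Pi_{t,j}|^{12}\le E\exp(-12je^{-|Z_0|})\le Cj^{-24}Ee^{24|Z_0|}.$$
So $\sum_j\|\Pi_{t,j}\|_{12}\le C$. Iterating the recursions and using the independence of $Y$ and $Z$, we obtain $\|a_t\|_{12}\le C\delta$, then $\|e_t\|_4\le C\delta^3$, and then
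$$\Big\|a_t-\delta\sum_{j=1}^{t-1}\Pi_{t,j}Y_{t-j}\Big\|_2\le\sum_{j=1}^{t-1}\|\Pi_{t,j-1}\|_4\|e_{t-j}\|_4\le C\delta^3.$$
For $t\ge3$, it follows that $E[a_tY_t]=-\delta\kappa'E[\lambda_0\lambda_1]+O(\delta^3)$.

The function $\tanh(z/2)$ is odd. Its Hermite expansion gives $E[\lambda_0\lambda_1]=\sum_{n\text{ odd}}c_nr_1^n$, with $c_n\ge0$ and $c_1=(E[Z_0\lambda_0])^2>0$. Hence $E[\lambda_0\lambda_1]\le-c_1|r_1|$.

Since $\log\cosh v=v^2/2+O(v^4)$ uniformly in $v$, the expected logarithm of (4) is $\Lambda_0+\delta E[a_tY_t]+O(\delta^4)$. Together with Step 1, this gives
$$G\ge c_1\kappa'|r_1|\delta^2-C\delta^4$$
for $\delta\in[0,1]$, with an absolute $C\ge1$. Choose $\delta^2=c_1\kappa'|r_1|/(2C)$. ∎

### A.2 The General Construction

Throughout, the hypotheses of Theorem 3 hold and $Y$ is the process constructed in Section 4. Write the switching odds as
$$o_s(Z_t)=e^{-\alpha_s-\beta_sZ_t}=p_sV_{s,t},\qquad V_{s,t}=\frac{e^{-\beta_sZ_t}}{Ee^{-\beta_sZ_0}}.$$
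Thus $p_s=E\,o_s(Z_0)\ge e^{-\alpha_s}$. Put $p=p_0+p_1$, $\nu_s=p_s/\epsilon$ and $d=\|\gamma-\gamma^\circ\|$. Define
$$F(x,\beta)=\sum_{s=0}^1E\log(1+e^xV_{s,0}V_{1-s,k}),\qquad D_K(\beta_s)=-E\log\Big(\frac1K\sum_{j=0}^{K-1}V_{s,j}\Big).$$

The function $F$ is continuous, and $F(x+y,\beta)\le F(x,\beta)+2y_+$. Jensen's inequality gives $0\le D_K(\beta_s)\le C_ZB^2$. Also, $D_K(\beta_s)\to0$ as $K\to\infty$. Indeed, the logarithm tends to zero by the ergodic theorem, and it lies between the uniformly integrable averages of $\log V_{s,j}$ and of $V_{s,j}$.

We need three lemmas. The first locates the maximizers of $F$. The second rules out parameters far from those of $Y^\circ$. The third expands $\Lambda$ at the remaining parameters.

**Lemma 2.** *(a) There is $x$ such that every maximizer of $F(x,\cdot)$ on $[-B,B]^2$ has $\beta_0\beta_1\ne0$. (b) If $Z$ is Gaussian and $b\in(0,B)$, there is $x$ such that the maximizers are exactly $\pm(b,\ b\operatorname{sgn}r_k)$.*

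*Proof.* (a) If $\beta_0\beta_1=0$, each product $V_{s,0}V_{1-s,k}$ has mean one, so $F(x,\beta)\le2e^x$. In general, dominated convergence and a Taylor expansion give
$$\lim_{x\to-\infty}e^{-x}F(x,\beta)=\sum_sE[V_{s,0}V_{1-s,k}]=2+2r_k\beta_0\beta_1+O(\|\beta\|^3).$$
This exceeds two for some small $\beta$. Any sufficiently negative $x$ therefore works.

(b) Put $v=\beta_0^2+\beta_1^2$ and $\tau=1+|r_k|$. Each $\log(V_{s,0}V_{1-s,k})$ has law $\mathcal N(-v/2,\ v+2r_k\beta_0\beta_1)$. By strict convexity of $y\mapsto\log(1+e^y)$,
$$F(x,\beta)\le2\Psi_x(v),\qquad\Psi_x(v)=E\log(1+e^\xi),\quad\xi\sim\mathcal N(x-v/2,\ \tau v),$$
with equality exactly when $\beta_1=\beta_0\operatorname{sgn}r_k$. It suffices to make $v_0=2b^2$ the unique maximizer of $\Psi_x$.

Gaussian integration by parts gives
$$\Psi_x'(v)=\frac12E\,\frac{e^\xi(|r_k|-e^\xi)}{(1+e^\xi)^2}. \tag{5}$$
Let $x\le\log|r_k|\le0$, and put $\Delta=\log|r_k|-x$ and $a=\frac12-\frac1{2\tau}>0$. Substituting $\xi=x+y$ shows that (5) is a positive multiple of
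$$\int_0^\infty\{g(y)+g(-y)\}\,e^{-y^2/(2\tau v)}dy,\qquad g(y)=\frac{e^{ay}\sinh((\Delta-y)/2)}{\cosh^2((x+y)/2)}.$$
For $y>0$, we have $g(-y)>0$ and
$$-\frac{g(y)}{g(-y)}=e^{2ay}\cdot\frac{\sinh((y-\Delta)/2)}{\sinh((y+\Delta)/2)}\cdot\frac{\cosh^2((y+|x|)/2)}{\cosh^2((y-|x|)/2)}. \tag{6}$$
The last factor is at least one and is nondecreasing.

If $\Delta=0$, then (6) exceeds one, so $\Psi_x'(v_0)<0$. As $x\to-\infty$, (5) shows that $e^{-x}\Psi_x'(v_0)$ has a positive limit. Hence some $x<\log|r_k|$ has $\Psi_x'(v_0)=0$.

For this $x$, (6) is nonpositive on $(0,\Delta]$ and then increases strictly to infinity. So $g(y)+g(-y)$ changes sign once, from positive to negative, at some $y_0$. It follows that
$$v\mapsto\int_0^\infty\{g(y)+g(-y)\}\,e^{(y_0^2-y^2)/(2\tau v)}dy$$
is strictly decreasing, because the integrand is strictly decreasing in $v$ for each $y\ne y_0$. This function has the sign of $\Psi_x'$. Thus $\Psi_x'$ is positive before $v_0$ and negative after it. ∎

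In the next two lemmas, $x,\omega,K$ are fixed. Constants may depend on them, on the model and on the law of $Z$, but not on $\epsilon$ or $\theta$. Let $\mathcal H$ be the $\sigma$-field generated by $S^*$ and the marks.

Call a date *regular* if its age is at least $\ell+h$. A date is nonregular with probability at most $C\epsilon$. At a regular date in regime $s$, the conditional law of $(Y_t,W_t)$ given $\mathcal H$ does not depend on $\epsilon$. Under that law, the nonconstant coordinates of $W_t$ have a joint density.

**Lemma 3.** *Let $\epsilon\to0$ along a sequence, and let $\theta=\theta_\epsilon\in\Theta_\infty$ satisfy $\Lambda(\theta)\ge\Lambda_0-o(1)$. Then $d\to0$ and $p\to0$.*

*Proof.* Write $L_T=\prod_tg_t(Y_t)$. The predictive density $g_t$ is a mixture of the two Gaussian densities in (1), with weights $w_t(0),w_t(1)$. It is bounded by $C$, and $U_t$ is independent of $(g_t,\mathcal H)$. Put
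$$\mathcal K_t=1\{t\text{ ordinary}\}\,\mathrm{KL}\big(\mathcal N(m_{S_t^*},1)\,\|\,g_t\big).$$
Then $E\log g_t(Y_t)\le\Lambda_0-E\mathcal K_t+C\epsilon$. Averaging over $t$ shows that there are dates $t=t(\epsilon)$ with $E(\mathcal K_t+\mathcal K_{t+1})\to0$.

Fix $s$, and condition on $t$ and $t+1$ being regular dates in regime $s$. This event has probability tending to $1/2$. Let $\gamma'$ be a limit point of $\gamma$. The divergence above is continuous in $(\gamma,w_t,W_t)$. By Fatou's lemma, its minimum over the weights vanishes at $\gamma'$ for almost every $W_t$.

Distinct Gaussian densities are linearly independent, so for almost every $W_t$ one component equals $\mathcal N(m_s,1)$. Hence some $j$ has $\sigma_j'=1$ and $W_t^\top\zeta_j'=m_s$ with positive probability. The density of $W_t$ forces $\zeta_j'=(m_s,0,\dots,0)$. This holds for both $s$, so Assumption 3 gives $\gamma'=\gamma^\circ$.

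At $\gamma^\circ$, the divergence vanishes only when regime $s$ has weight one. By continuity and tightness of the regressors, $w_t(s)$ and $w_{t+1}(s)$ tend to one in conditional probability. The likelihood ratio between the regimes at date $t$ is tight, so the filtered probability of $s$ at that date also tends to one. Therefore $w_{t+1}(s)=Q_\theta(Z_t,s,s)+o_P(1)$, and $Q_\theta(Z_t,s,s)\to1$ in probability. Since $\beta$ is bounded, $\alpha_s\to\infty$ and $p_s\to0$. ∎

Define the reference path $\bar S_t=S^*_{t-1}$, which is favored at every anchor. Let $\Lambda_{\rm ref}(\gamma)=E\log f_{\gamma,\bar S_t}(t)$.

**Lemma 4.** *There is $\delta_0>0$ such that the following holds for all small $\epsilon$. If $\theta\in\Theta_\infty$ has $d+p\le\delta_0$ and $\alpha_0,\alpha_1\le3M$, then*
$$\Lambda_{\rm ref}(\gamma)\le\Lambda_{\rm ref}(\gamma^\circ)-cd^2+C\epsilon dM^2 \tag{7}$$
*and*
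$$\frac2\epsilon\{\Lambda(\theta)-\Lambda_{\rm ref}(\gamma)\}=2\log(K\epsilon)+\sum_s\{\log\nu_s-\nu_s-D_K(\beta_s)\}+\omega F(x+\log(\nu_0\nu_1),\beta)+R, \tag{8}$$
*where*
$$|R|\le C\{dM^2+p+p^{1/2}(\nu_0+\nu_1)+\epsilon M+\epsilon^{2/k}\}.$$

*Proof.* Take $\delta_0\le1$, so that $\epsilon^3\le p_s\le1$ and $\alpha_s\ge0$.

*Step 1: the outcome parameters.* Compactness of $\Gamma$ gives
$$|\log f_{\gamma,s}(t)-\log f_{\gamma^\circ,s}(t)|\le Cd(1+Y_t^2+\|W_t\|^2). \tag{9}$$
Given $\mathcal H$, the right side has mean at most $CdM^2$. At a regular date in regime $s$, the expected loss from replacing $\gamma^\circ$ by $\gamma$ is
$$\log\sigma_s+\frac{1+E\{W_t^\top(\zeta_s-\zeta_s^\circ)\}^2}{2\sigma_s^2}-\frac12\ \ge\ c\{(\sigma_s-1)^2+\|\zeta_s-\zeta_s^\circ\|^2\}.$$
Summing over the regimes, and using (9) at nonregular dates, proves (7).

*Step 2: factorization over spells.* Divide $L_T$ by $\prod_tf_{\gamma,\bar S_t}(t)$. A regime path now has weight equal to its probability times $\prod_{t:\,s_t\ne\bar S_t}J_t$, where
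$$J_t=f_{\gamma,1-\bar S_t}(t)/f_{\gamma,\bar S_t}(t).$$

At nonregular dates, replace $J_t$ by its value at $\gamma^\circ$, dropping the noise $\epsilon U_t$ in (3). The log of the sum over paths changes by at most the sum of the absolute changes in $\log J_t$. By (9), the expected cost per date is $O(\epsilon dM^2+\epsilon^2)$. After this replacement:

- $J_t=\epsilon^{10}$ at anchors;
- $J_t=1$ at ages $1,\dots,K-1$;
- $J_t=J_*:=(e^x\epsilon^{-2})^{1/k}\ge1$ at ages $K+1,\dots,K+k$ of a marked spell.

At ordinary dates in regime $s$, (9) gives
$$J_t\le\exp(-2m^2-2m_sU_t+CdX_t),\qquad X_t=1+\sum_{i=0}^h(U_{t-i}^2+Z_{t-i}^2). \tag{10}$$

Next, restrict the paths to agree with $\bar S$ at anchors, one anchor at a time. Correcting a disagreement at date $t$ is injective and alters at most two transitions. Since $\underline q(z)\ge\frac12\epsilon^3e^{-B|z|}$, each restriction reduces the sum by a factor of at most
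$$1+\frac{\epsilon^{10}}{\underline q(Z_{t-1})\underline q(Z_t)}\le1+4\epsilon^4e^{B|Z_{t-1}|+B|Z_t|}.$$
The expected cost per date is $O(\epsilon^4)$.

Every spell begins at an anchor, so the restricted sum is a product over spells. Consider a spell in regime $s$ that starts at date $0$ and has length $N$, and write $s'=1-s$. Its factor $\Xi_s$ is the total weight of the paths from $s'$ at date $0$ to $s$ at date $N$ that obey the anchors.

Such spells start at rate $\epsilon/2$, and $\Pr(N\ge n)=(1-\epsilon)^{n-1}$. For fixed $\epsilon$, the two incomplete spells at the ends of the sample contribute $O(1)$ in expectation. By stationarity of $(U,Z)$,
$$\frac2\epsilon\{\Lambda(\theta)-\Lambda_{\rm ref}(\gamma)\}=\sum_sE\log\Xi_s+O(dM^2+\epsilon). \tag{11}$$

The event $N<\ell$ has probability $O(\epsilon)$. On it there are boundedly many paths, each with a log weight of mean absolute value $O(M)$. Its contribution to (11) is $O(\epsilon M)$.

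For $N\ge\ell$, cut at the anchors $K$ and $\ell-1$ to write $\Xi_s=\Xi^{(1)}\Xi^{(2)}\Xi^{(3)}$. In Steps 3–5 we condition on $N$ and on the mark.

*Step 3: the switch.* The factor $\Xi^{(1)}$ is the probability of passing from $s'$ to $s$ in $K$ steps. A union bound gives $\Xi^{(1)}\le\sum_{j=0}^{K-1}o_{s'}(Z_j)$. Paths with a single switch give the same quantity as a lower bound, after division by $\prod_{j=0}^{K-1}(1+o_0(Z_j))(1+o_1(Z_j))$. This product has expected logarithm $O(p)$. Thus
$$E\log\Xi^{(1)}=\log(Kp_{s'})-D_K(\beta_{s'})+O(p). \tag{12}$$

*Step 4: the relapse.* In an unmarked spell only the constant path is allowed, and $E\log\Xi^{(2)}=O(p)$.

In a marked spell, put $V=V_{s,K}V_{s',K+k}$. Consider the constant path and the path that spends all $k$ dates in $s'$. Their total weight is at most $1+e^x\nu_0\nu_1V$, because $p_0p_1J_*^k=e^x\nu_0\nu_1$. As in Step 3, it is at least this quantity divided by a product with expected logarithm $O(p)$.

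Any other path switches at least once in each direction and spends at most $k-1$ dates in $s'$. Its weight is at most $e^x\nu_0\nu_1\bar V^2/J_*$, where $\bar V$ is the largest $V_{i,j}$ with $i\in\{0,1\}$ and $K\le j\le K+k$. Together these paths increase the logarithm of the upper bound by at most $2^k\bar V^2/(J_*V)$, whose mean is $O(\epsilon^{2/k})$. Hence
$$E\log\Xi^{(2)}=E\log(1+e^x\nu_0\nu_1V_{s,0}V_{s',k})+O(p+\epsilon^{2/k}). \tag{13}$$

*Step 5: the ordinary dates.* The factor $\Xi^{(3)}$ involves $n=N-\ell+1$ transitions and is pinned to $s$ at both ends. The constant path has expected log weight $-n\{p_s+O(p^2)\}$.

Any other path is determined by its maximal excursions to $s'$. Relative to the constant path, an excursion on $I=\{a,\dots,b\}$ contributes a factor of at most
$$w_I=p_0p_1V_{s,a-1}V_{s',b}\prod_{t\in I}(1+o_s(Z_t))J_t.$$
The ratio of $\Xi^{(3)}$ to the constant-path weight therefore lies between $1$ and $\prod_I(1+w_I)$, where $I$ ranges over all intervals of ordinary dates in the spell.

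We use two consequences of Assumption 2. Expanding the product binomially gives
$$E\prod_{t\in I}(1+o_s(Z_t))^{16}\le(1+Cp)^{|I|}.$$
With independent standard normal variables $N_t$ and small $\delta>0$,
$$Ee^{\delta\sum_IZ_t^2}=Ee^{\sqrt{2\delta}\sum_IN_tZ_t}\le(1-4C_Z\delta)^{-|I|/2}.$$
Hence $E\exp(\delta\sum_IX_t)\le e^{C\delta|I|}$ for small $\delta$.

Insert (10) into $w_I^{3/4}$ and apply Hölder's inequality. Use exponent $7/6$ for the factor involving $-2m^2-2m_sU_t$. Use exponent $21$ for each of the other three factors, which involve the $V$'s, the odds and $X_t$. This gives
$$Ew_I^{3/4}\le C(p_0p_1)^{3/4}\exp\Big\{\Big(-\frac{3m^2}{16}+C(p+d)\Big)|I|\Big\}\le Cp^{3/2}e^{-c|I|},$$
provided $\delta_0$ is small. Since $\log(1+w)\le\frac43w^{3/4}$, summing over $I$ yields
$$E\log\Xi^{(3)}=-np_s+O(np^{3/2}). \tag{14}$$

*Step 6: assembly.* We have $\Pr(N\ge\ell)=1-O(\epsilon)$ and $E(N-\ell+1)_+=(1-\epsilon)^{\ell-1}/\epsilon$. The main terms of (12) and (13) are $O(M)$. Average (12)–(14) over $N$ and the mark, and substitute into (11). Since $p^{3/2}/\epsilon=p^{1/2}(\nu_0+\nu_1)$, this gives (8). ∎

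**Proof of Theorem 3.** Take $x$ from the relevant part of Lemma 2. Let $\mathcal B$ be the set of maximizers of $F(x,\cdot)$ on $[-B,B]^2$, let $F^*$ be the maximum, and fix $\beta^\dagger\in\mathcal B$. Put $\chi(\nu)=\nu-1-\log\nu\ge0$. Choose $\omega$ so small that
$$\chi(\nu)\le20\omega^2\ \Rightarrow\ |\nu-1|<\eta/2,\qquad F^*-F(x,\beta)\le10\omega\ \Rightarrow\ \operatorname{dist}(\beta,\mathcal B)<\eta. \tag{15}$$
Then choose $K$ with $\sum_sD_K(\beta_s^\dagger)\le\omega^2$. Define $\alpha^\dagger$ by $\nu_0=\nu_1=1$. We show that every sufficiently small $\epsilon$ works.

(a) The triple $(S_t^*,\text{mark},\min\{\text{age},\ell\})$ is a finite irreducible aperiodic Markov chain. Given this chain, the $Y_t$ are independent and Gaussian. By construction, $\Pr(Y_t\ne Y_t^\circ)\le\ell\epsilon$ and $E(Y_t-Y_t^\circ)^2\le C\epsilon M^2$.

Conditioning on $\mathcal H$ shows that the differential entropy rate of $Y$ is at least $-\Lambda_0-\ell\epsilon M$. In the density of $Y^\circ$, evaluated at $Y$, keep only the path $S^*$. Its expected logarithm per date is asymptotically at least $\Lambda_0-C\epsilon M^2$. The Kullback–Leibler rate is therefore $O(\epsilon M^2)$.

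(b) Lemma 4 applies at $\theta^\dagger$ and gives
$$\frac2\epsilon\{\Lambda(\theta^\dagger)-\Lambda_{\rm ref}(\gamma^\circ)\}\ge2\log(K\epsilon)-2-\omega^2+\omega F^*-o(1). \tag{16}$$
Since $\Lambda_{\rm ref}(\gamma^\circ)=\Lambda_0+O(\epsilon M^2)$, we have $\Lambda(\theta^\dagger)\ge\Lambda_0-o(1)$.

Take any sequence $\epsilon\to0$ and any points $\theta_\epsilon\in\Theta_\infty$ with $\Lambda(\theta_\epsilon)\ge\Lambda(\theta^\dagger)-\epsilon^2$. It suffices to show that they eventually satisfy (2).

First replace each $\alpha_s$ by $\min\{\alpha_s,3M\}$. No switching probability decreases, and no staying probability decreases by a factor larger than $1+\epsilon^3e^{B|z|}$. So $\Lambda$ falls by at most $C\epsilon^3$. Lemma 3 gives $d+p\to0$ for the truncated points, and Lemma 4 then applies to them.

Compare (7) and (8) with (16). Use $D_K\ge0$ and
$$-cd^2/\epsilon+CdM^2\le C\epsilon M^4=o(1).$$
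We obtain
$$\sum_s\chi(\nu_s)+\omega\{F^*-F(x,\beta)\}\le2\omega\sum_s(\log\nu_s)_++\omega^2+o(1)(1+\nu_0+\nu_1).$$
For $\nu\ge1$ we have $\chi(\nu)\ge\frac12\log^2\nu$. Hence $2\omega(\log\nu)_+\le\frac12\chi(\nu)+4\omega^2$ for all $\nu>0$, and
$$\frac12\sum_s\chi(\nu_s)+\omega\{F^*-F(x,\beta)\}\le9\omega^2+o(1)(1+\nu_0+\nu_1).$$

Both terms on the left are nonnegative. The function $\chi$ grows linearly at infinity and diverges at zero, so each $\nu_s$ stays in a compact subset of $(0,\infty)$. Thus $\alpha_s=M+O(1)$, and the truncation is eventually inactive. The right side is eventually at most $10\omega^2$. Now (15), $d\to0$ and $E\,Q_\theta(Z_0,s,1-s)=p_s+O(p^2)$ give (2). ∎

### A.3 Consequences

**Proof of Corollary 1.** If $Z$ is i.i.d., Theorem 1 gives $G=0$. Otherwise some $r_k$ is nonzero. Theorem 3 with $\eta<\operatorname{dist}(0,\mathcal B)$ then gives an outcome with $G\ge\epsilon^2$. ∎

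**Proof of Corollary 2.** (a) Take the coupling to be independent of $Z$, and use primes for quantities computed from $Y'$. Comparing the likelihoods path by path gives
$$|\log L_T-\log L_T'|\le\sum_t\max_s|\log f_{\gamma,s}(t)-\log f'_{\gamma,s}(t)|.$$
The log densities are quadratic in the data, with bounded coefficients. By the Cauchy–Schwarz inequality, $\sup_{\Theta_\infty}|\Lambda-\Lambda'|\le\epsilon^2/4$ when $\delta$ is small. So every $\theta$ with $\Lambda'(\theta)\ge\Lambda'(\theta^\dagger)-\epsilon^2/2$ satisfies (2), and in particular has $\beta\ne0$. Lemma 1 gives both claims.

(b) The set $\Gamma$ satisfies Assumption 3. Indeed, a zero coefficient on $Z_t$ forces $\rho=0$, and the intercepts are then ordered.

The joint limit criterion is $\Lambda'$ plus the Gaussian AR(1) criterion of $Z$. The displayed point maps to $\gamma^\circ$ and maximizes the latter criterion. Any joint parameter whose criterion is within $\epsilon^2/2$ of the maximum therefore has $\Lambda'(\theta)\ge\Lambda'(\theta^\dagger)-\epsilon^2/2$. The argument in (a) applies.

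(c) Let $H$ be the hidden chain of $Y$, with states numbered $0,\dots,n-1$. Let $H'$ jump to state $0$ with probability $v$ at each date, and otherwise move like $H$. Run the chains together until such a jump occurs, and then independently until they meet. Their mean meeting time is bounded for small $v$. This gives a stationary coupling with $\Pr(H_t\ne H_t')=O(v)$.

Let $\tilde Y$ be the output of $H'$, using the same Gaussian errors as $Y$. With independent $U_t'$ uniform on $[0,1)$, put
$$Y_t'=v\Big(\lfloor\tilde Y_t/v\rfloor+\frac{H_t'+U_t'}{n}\Big).$$
Then $\|Y_0'-Y_0\|_2\to0$ as $v\to0$. The value $Y_t'$ determines $H_t'$. So $Y'$ is a Markov chain with a transition density and bounded conditional second moments, and its kernel dominates $v$ times a fixed probability measure.

Take the true kernel $P_*$ of PPS to be the kernel of $(Y',Z)$ in both regimes, and take $Q_*\equiv\frac12$. Their Assumption 1 holds because $\Theta_A$ is compact.

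For $\mathcal U(y,z)=1+y^2+z^2$, we have $P_*\mathcal U\le r_1^2\,\mathcal U+C$. This gives their drift inequality, with any coefficient in $(r_1^2,1)$, relative to a sufficiently large sublevel set of $\mathcal U$. On that bounded set, the Gaussian kernel of $Z$ dominates a multiple of the uniform law on $[-1,1]$. Together with the minorization for $Y'$, this gives their Assumption 2. ∎
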